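\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Lower error bounds of MCMC]{Lower error bounds of MCMC for nonnegative functions with unbounded stationary variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove lower bounds on the absolute mean error of Markov chain Monte Carlo which hold for every single nonnegative integrable function with infinite variance. For a stationary chain with summable $\beta$-mixing coefficients the error is asymptotically at least that of independent sampling, with constant one. If the function is in $L_p$ for some $p>1$, the same holds for chains with a spectral gap and a bounded initial density, with an explicit remainder and any burn-in.

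For stationary chains and tails of order $t^{-p}$, $p\in(1,2)$, the mixing rate $o(n^{1-p})$ suffices. This is sharp: under a density condition, a chain with an auxiliary variable and mixing rate $O(n^{1-p})$ improves the error from $n^{1/p-1}$ to the best possible order $n^{1-p}$. For such tails we also find the optimal order among stationary reversible chains, auxiliary variables allowed, at every polynomial mixing rate.
\end{abstract}

\maketitle

\section{Introduction}

Let $\pi$ be a probability measure on a separable metric space $G$, and let $f\colon G\to[0,\infty)$ be measurable. The task is to compute
\[
 \mu=\E_\pi(f)\in(0,\infty)
\]
when $\E_\pi(f^2)=\infty$. Rudolf and Schweizer \cite{RS15} give two examples on $\R^d$: the singular function $|x|^{-d/2}$, and the function $x_d^2$ under a distribution without fourth moment. Both are nonnegative, and this turns out to be decisive.

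Markov chain Monte Carlo (MCMC) runs a chain $(X_n)_{n\ge0}$ with transition kernel $K$, stationary distribution $\pi$ and $X_0\sim\nu$. The estimate with burn-in $n_0$ and its absolute mean error are
\[
 S_{n,n_0}(f)=\frac1n\sum_{j=1}^n f(X_{j+n_0}),\qquad
 e_1(S_{n,n_0},f)=\E|S_{n,n_0}(f)-\mu| .
\]
For $f\in L_p$ with $p\in(1,2)$, an upper bound of order $n^{1/p-1}$ is proved in \cite{RS15} for reversible uniformly ergodic chains. Under a spectral gap the bound there has an arbitrarily small loss in the exponent, which Hofstadler \cite{Ho24} removed. No algorithm has a better order on the whole unit ball of $L_p$, see \cite{He94,No88}.

In that lower bound the difficult function depends on $n$ and on the algorithm. In applications $f$ comes first, and one is free to design the chain for it. If the variance is finite, negative correlations can reduce the error considerably. We ask how much can be gained if it is infinite. The benchmark is the absolute mean error $r_n(f)$ of the average of $f$ over $n$ independent samples from $\pi$.

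For nonnegative $f$ with infinite variance we find the following.
\begin{itemize}
 \item Asymptotically nothing is gained, not even a constant factor, if $f\in L_p$ for some $p>1$, the chain has a spectral gap and $d\nu/d\pi$ is bounded. The same is true for every integrable $f$ and every stationary chain with summable $\beta$-mixing coefficients.
 \item If $\pi(f>t)\asymp t^{-p}$ with $p\in(1,2)$, the critical mixing rate for stationary chains is $n^{1-p}$. Faster mixing excludes any gain. At the critical rate the best order jumps from $n^{1/p-1}$ to $n^{1-p}$, if auxiliary variables are allowed and $f$ satisfies a density condition.
 \item For the same tails and stationary reversible chains there is no jump. Again allowing auxiliary variables, we determine the best order at every polynomial mixing rate.
\end{itemize}

The closest earlier results we know are stable limit theorems for dependent sequences \cite{BJMW11,DH95}. Under joint regular variation, a mixing condition and an anti-clustering condition, \cite[Theorem~3.1]{BJMW11} gives a formula for the scale of the limit. For nonnegative summands with tail index in $(1,2)$ one can deduce from it that this scale is at least the independent one. Our comparison needs neither regular variation nor anti-clustering, and no limit law has to exist. Criteria for an infinite asymptotic variance or for the failure of the central limit theorem are given in \cite{BMR25,DL18}.

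In the other direction, Wang and Wang \cite{WW15} construct sequences with any given integrable marginal whose centered sums are dominated by one random variable. Their sequences are mixtures of rotations and do not mix. We determine how much mixing is compatible with such cancellation.

The proofs rest on one observation. A nonnegative function falls below its mean by at most $\mu$ per step. Cancelling a large value $t$ therefore takes at least about $t/\mu$ steps, and the chain has to remember the value for that long.

\section{Main results}

Unless stated otherwise, $f\ge0$ and $\mu\in(0,\infty)$. If $\nu=\pi$, we write $e_n(f)$ for $e_1(S_{n,n_0},f)$. Let $P$ be the Markov operator of $K$, let $L_p=L_p(\pi)$, and let $\gap(P)=1-\|P-\E_\pi\|_{L_2\to L_2}$.

\begin{theorem}\label{thm:gap}
Assume that $\gamma=\gap(P)>0$ and $D=\|\frac{d\nu}{d\pi}-1\|_\infty<\infty$. Let $p\in(1,2]$, $q=p/(p-1)$ and $0\le f\in L_p$. Then, for all $n\ge1$ and $n_0\ge0$,
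\[
 e_1(S_{n,n_0},f)\ \ge\ r_n(f)-2\|f\|_p\sqrt{\frac{q}{n\gamma}}
 -D\,e^{-2\gamma n_0/q}\,\frac{q\|f\|_p}{n\gamma}.
\]
If in addition $f\notin L_2$, then
$\liminf_{n\to\infty}\inf_{n_0}e_1(S_{n,n_0},f)/r_n(f)\ge1$.
\end{theorem}

This covers the chains in both theorems of \cite{RS15}. It says that the gain over independent sampling stays on the scale $n^{-1/2}$, even when the error itself is much larger. The constant one is attained by independent sampling.

The sign condition cannot be dropped. Let $\pi$ be symmetric stable of index $\alpha\in(1,2)$, let $f(x)=x$, and let $K(x,\cdot)=(1-\gamma)\delta_{-x}+\gamma\pi$. This chain is reversible and uniformly ergodic with gap $\gamma$. Each run of sign changes leaves at most one summand, so $e_n(f)\le(\gamma+1/n)^{1/\alpha}r_n(f)$.

Next we give up the spectral gap. With $\|\cdot\|_\tv$ the supremum over measurable sets, let
\[
 \beta(k)=\int_G\|K^k(x,\cdot)-\pi\|_\tv\,d\pi(x),\qquad
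 V(t)=\E_\pi\big(f\min\{f,t\}\big).
\]
The mixing coefficients $\beta(k)$ are nonincreasing. The function $V$ is nondecreasing and concave with $V(t)=o(t)$. It is unbounded exactly if $f\notin L_2$.

\begin{theorem}\label{thm:mixing}
Let $0\le f\in L_1\setminus L_2$ and assume that
\begin{equation}\label{eq:cond}
 \sum_{k=0}^n\beta(k)=o(V(n)).
\end{equation}
Then $\liminf_{n\to\infty}e_n(f)/r_n(f)\ge1$. More generally, for every $\nu\ll\pi$,
\begin{equation}\label{eq:onesided}
 \liminf_{n\to\infty}\ \inf_{n_0}\ \frac{2\,\E\big(\mu-S_{n,n_0}(f)\big)_+}{r_n(f)}\ \ge\ 1 .
\end{equation}
\end{theorem}

If $\sum_k\beta(k)<\infty$, then \eqref{eq:cond} holds for all these $f$ at once. The numerator in \eqref{eq:onesided} differs from $e_1(S_{n,n_0},f)$ by the bias. Hence a nonstationary start keeps the constant one whenever the bias is $o(r_n(f))$. It keeps the constant $1/2$ in any case.

To discuss sharpness we consider the tail condition
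\begin{equation}\label{eq:tail}
 \pi(f>t)\asymp t^{-p},\qquad t\to\infty .
\end{equation}
For $p\in(1,2)$ it gives $V(n)\asymp n^{2-p}$ and $r_n(f)\asymp n^{1/p-1}$, so that \eqref{eq:cond} means $\beta(n)=o(n^{1-p})$. For $p=2$ it gives $V(n)\asymp\log n$ and $r_n(f)\asymp\sqrt{(\log n)/n}$. The orders of $r_n(f)$ follow from \eqref{eq:klass} below.

An \emph{extended chain} is a Markov chain on a product $G\times G'$ of separable metric spaces whose stationary distribution has first marginal $\pi$. The function $f$ is applied to the first coordinate, while $\beta(k)$ and reversibility refer to the whole chain. All our lower bounds apply to extended chains, because $r_n(f)$ and $V$ depend only on the distribution of $f$.

\begin{theorem}\label{thm:sharp}
Let $0\le f\in L_1$ with $\mu>0$.
\begin{itemize}
\item[(a)] If the distribution of $f$ dominates a positive multiple of the Lebesgue measure on $[\mu,4\mu]$, then there is an extended chain with
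\[
 \sum_{k=0}^n\beta(k)=O(V(n))\qquad\text{and}\qquad e_n(f)=O(V(n)/n).
\]
\item[(b)] If $f\notin L_2$, then $\limsup_{n\to\infty} n\,e_n(f)/V(n)>0$ for every stationary sequence with marginal $\pi$, Markovian or not.
\end{itemize}
\end{theorem}

Thus, under \eqref{eq:tail} with $p\in(1,2]$ and the density condition, replacing $o$ by $O$ in \eqref{eq:cond} takes us from no gain to the largest possible gain in order. For example, let $f(x)=|x|^{-d/2}$ and let $\pi$ be uniform on the unit ball. If $\sum_{k\le n}\beta(k)=o(\log n)$, the error is at least of order $\sqrt{(\log n)/n}$. With $\sum_{k\le n}\beta(k)=O(\log n)$ it can be $O((\log n)/n)$.

For $f\in L_2$, part (a) gives summable mixing coefficients and the error $O(1/n)$. So among the nonnegative functions with the density condition, a stationary extended chain with summable coefficients can asymptotically beat independent sampling if and only if the variance is finite.

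Reversible chains behave differently beyond the critical rate.

\begin{theorem}\label{thm:rev}
Let $f\ge0$ satisfy \eqref{eq:tail} with $p\in(1,2)$, let $\sigma\in(0,p-1]$, and put
\[
 \rho=\min\Big\{p-1,\ \frac12-\frac{(2-p)\,\sigma}{2(p-1)(1+\sigma)}\Big\}.
\]
Every reversible chain with $\beta(k)=O(k^{-\sigma})$ satisfies $\liminf_{n\to\infty}n^\rho e_n(f)>0$. There is a reversible extended chain with $\beta(k)=O(k^{-\sigma})$ and $e_n(f)=O(n^{-\rho})$.
\end{theorem}

The exponent $\rho$ equals $1-1/p$ at $\sigma=p-1$, is larger for smaller $\sigma$, and tends to $\min\{p-1,1/2\}$ as $\sigma\to0$. Table~\ref{tab} collects the exponents. The chains constructed for Theorems~\ref{thm:sharp} and~\ref{thm:rev} use the value $\mu$. They show that the lower bounds are sharp, but they are not practical algorithms.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $\sigma>p-1$ & $\sigma=p-1$ & $0<\sigma<p-1$\\ \hline
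all chains & $1-1/p$ & $p-1$ & $p-1$\\ \hline
reversible chains & $1-1/p$ & $1-1/p$ & $\rho$\\ \hline
\end{tabular}
\medskip
\caption{The largest $a$ such that $e_n(f)=O(n^{-a})$ for some extended chain with $\beta(k)=O(k^{-\sigma})$. Here $f\ge0$ satisfies \eqref{eq:tail} with $p\in(1,2)$ and the density condition of Theorem~\ref{thm:sharp}.}
\label{tab}
\end{table}

\section{Auxiliary results and proofs}

By scaling we assume $\mu=1$ from now on. We write
\[
 W_n=\sum_{j=1}^n(f(X_j)-1),
\]
let $W_n'$ be the same sum for independent samples, and put $s_n=\E|W_n'|=n\,r_n(f)$. Positive constants $c,C$ may depend on $f$ and $K$, but not on $n$.

For an integrable random variable $\zeta\ge0$ with independent copies $\zeta_j$, let
\[
 V_\zeta(t)=\E(\zeta\min\{\zeta,t\}),\qquad s_n(\zeta)=\E\Big|\sum_{j=1}^n(\zeta_j-\E\zeta)\Big|.
\]
By Jensen's inequality $s_n(\zeta)$ is nondecreasing in $n$. The next lemma is a consequence of bounds due to Klass \cite{Kl80}. We include a short proof.

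\begin{lemma}\label{lem:iid}
Let $f\notin L_2$. Then $\sqrt n=o(s_n)$ and $V(n)=O(s_n)$. If $V_\zeta(t)=o(V(t))$, then $s_n(\zeta)=o(s_n)$.
\end{lemma}

\begin{proof}
We show that $s_n\to\infty$ and that, for $t>0$ and large $n$,
\begin{equation}\label{eq:klass}
 s_n(\zeta)\le\sqrt{nV_\zeta(t)}+2nV_\zeta(t)/t,\qquad nV(s_n)\le Cs_n^2 .
\end{equation}
The first inequality follows by treating $\zeta 1_{\{\zeta\le t\}}$ in $L_2$ and $\zeta1_{\{\zeta>t\}}$ in $L_1$.

Let $\phi$ be the characteristic function of $f-1$ under $\pi$, and let $\Delta$ be the absolute difference of two independent copies of $f$. For $0<\theta\le1/(2s_n)$ we have $|\phi(\theta)|^n\ge1-\theta s_n\ge1/2$. Hence
\[
 1-|\phi(\theta)|^{2n}\ge\tfrac n4\,(1-|\phi(\theta)|^2)=\tfrac n4\,\E(1-\cos\theta\Delta).
\]
Apply $|x|=c\int_0^\infty(1-\cos\theta x)\theta^{-2}d\theta$ to the difference of two independent copies of $W_n'$, and use $1-\cos x\ge x^2/3$ on $[0,1]$. This gives $2s_n\ge c\,nV_\Delta(s_n)/s_n$, and in particular $s_n\to\infty$. Since $\pi(f\le2)\ge1/2$, we have $V_\Delta(t)\ge(V(t)-16)/8$. This proves \eqref{eq:klass}.

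Now $V(s_n)\to\infty$ yields $\sqrt n=o(s_n)$. Concavity and $s_n\le2n$ yield $V(2n)\le2nV(s_n)/s_n\le Cs_n$. For the last assertion take $t=s_n$ in \eqref{eq:klass}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

The main step is a comparison for convex functions. It uses Lindeberg's replacement method with a telescoping sum over the past, as in Rio \cite{Ri95}. Nonnegativity allows a one-sided estimate of the covariances that needs no second moment.

\begin{proposition}\label{prop:convex}
Let $\nu=\pi$, and let $\psi$ be convex with a bounded, $L$-Lipschitz derivative. Under the assumptions of Theorem~\ref{thm:gap},
\[
 \E\psi(W_n)\ge\E\psi(W_n')-2Lnq\|f\|_p^2/\gamma .
\]
\end{proposition}

\begin{proof}
Let $u_j(w)=\E\psi(w+W'_{n-j})$. Then
\[
 \E\psi(W_n)-\E\psi(W_n')=\sum_{j=1}^n\big(\E u_j(W_j)-\E u_{j-1}(W_{j-1})\big).
\]
For $x\ge0$ we have $u_j(w-1+x)=u_j(w-1)+\int_0^\infty u_j'(w-1+t)1_{\{x>t\}}dt$. Therefore the $j$th summand equals
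\begin{equation}\label{eq:cov}
 \int_0^\infty\Cov\big(u_j'(W_{j-1}-1+t),\,1_{\{f(X_j)>t\}}\big)\,dt .
\end{equation}

Fix $j$ and $t$ with $b=b(t)=\pi(f>t)>0$. The function $h(w)=u_j'(w-1+t)$ is nondecreasing and $L$-Lipschitz. Hence
\[
 Y_i=1+\big(h(W_i)-h(W_{i-1})\big)/L
\]
lies between $1$ and $f(X_i)$, so that $0\le Y_i\le1+f(X_i)$. Put $g_k=(b-P^k1_{\{f>t\}})_+$. For $i<j$ the Markov property and H\"older's inequality give
\[
 \Cov\big(Y_i,1_{\{f(X_j)>t\}}\big)\ge-\E\big(Y_i\,g_{j-i}(X_i)\big)\ge-2\|f\|_p\|g_{j-i}\|_q .
\]
We have $0\le g_k\le b$ and $\|g_k\|_2^2\le e^{-2\gamma k}b$. As $q\ge2$,
\[
 \sum_{k\ge1}\|g_k\|_q\le b\int_0^\infty\min\big\{1,(e^{-2\gamma x}/b)^{1/q}\big\}\,dx
 =\frac{b\,(q+\log(1/b))}{2\gamma}.
\]
Since $h(W_{j-1})$ differs from $L\sum_{i<j}Y_i$ by a constant, \eqref{eq:cov} is at least
\[
 -\frac{L\|f\|_p}{\gamma}\int_0^\infty b(t)\big(q+\log(1/b(t))\big)\,dt .
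\]
Here $\int_0^\infty b(t)\,dt=1\le\|f\|_p$. Let $f^*$ be the decreasing rearrangement of $f$ on $(0,1)$. From $b\log(1/b)\le\int_0^b\log(1/u)\,du$ we get
\[
 \int_0^\infty b(t)\log\frac1{b(t)}\,dt\le\int_0^1f^*(u)\log\frac1u\,du
 \le\Gamma(q+1)^{1/q}\|f\|_p\le q\|f\|_p .
\]
Thus each of the $n$ summands is at least $-2Lq\|f\|_p^2/\gamma$.
\end{proof}

\begin{lemma}\label{lem:burn}
Under the assumptions of Theorem~\ref{thm:gap},
\[
 |e_1(S_{n,n_0},f)-e_n(f)|\le D\,e^{-2\gamma n_0/q}\,\frac{q\|f\|_p}{n\gamma}.
\]
\end{lemma}

\begin{proof}
Let $R_j=\sum_{i=j}^n(f(X_{n_0+i})-1)$, so that $|R_1|=\sum_{j=1}^n(|R_j|-|R_{j+1}|)$. Given $X_{n_0+j}=x$, the $j$th difference has an expectation which does not depend on $\nu$ and has modulus at most $|f(x)-1|$. With $h_k=d(\nu P^k)/d\pi-1$ we obtain
\[
 n\,|e_1(S_{n,n_0},f)-e_n(f)|\le2\|f\|_p\sum_{j\ge1}\|h_{n_0+j}\|_q .
\]
Since $h_k=(P^*)^kh_0$, we have $\|h_k\|_\infty\le D$ and $\|h_k\|_2\le De^{-\gamma k}$. Hence $\|h_k\|_q\le De^{-2\gamma k/q}$, and summation finishes the proof.
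\end{proof}

Now let $\psi(x)=|x|$ for $|x|\ge a$ and $\psi(x)=(x^2+a^2)/(2a)$ otherwise. Then $|x|\le\psi(x)\le|x|+a/2$ and $L=1/a$. Proposition~\ref{prop:convex} gives
\[
 \E|W_n|\ge s_n-\frac a2-\frac{2nq\|f\|_p^2}{a\gamma}.
\]
The choice $a=2\|f\|_p\sqrt{nq/\gamma}$ and Lemma~\ref{lem:burn} prove the inequality of Theorem~\ref{thm:gap}. The last assertion of the theorem follows from $\sqrt n=o(s_n)$.

\subsection{Proof of Theorem~\ref{thm:mixing}}

We prove \eqref{eq:onesided}. For $\nu=\pi$ its numerator equals $e_n(f)$. The plan is to cut the trajectory into cycles. Collecting nonnegative values into cycle sums increases their spread, and by \eqref{eq:cond} the cycle lengths vary too little to compensate.

We use Nummelin's splitting \cite{Nu84}, with a weight that keeps $f$ small where two cycles meet. Condition \eqref{eq:cond} and $V(n)=o(n)$ imply $\beta(k)\to0$. After restricting to an absorbing set of full measure, we may assume that $\|K^k(x,\cdot)-\pi\|_\tv\to0$ for all $x$. Proposition~\ref{prop:small} then applies to $Q(x,dy)=e^{-f(x)}K(x,dy)$ and gives
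\[
 \eps(x)\varphi(dy)=w(x,y)\,Q^m(x,dy),\qquad \E_\pi(\eps)>0,
\]
with a probability measure $\varphi$ and a jointly measurable density $0\le w\le1$.

Let $I_i=\{im,\dots,im+m-1\}$. Given the trajectory, mark the blocks $I_i$ independently with probabilities
\[
 w(X_{im},X_{(i+1)m})\exp\Big(-\sum_{j\in I_i}f(X_j)\Big).
\]
Let $\mathcal G_i$ be generated by $X_0,\dots,X_{im}$ and the marks of $I_0,\dots,I_{i-1}$. Then
\[
 \PP\big(I_i\text{ is marked},\ X_{(i+1)m}\in dy\mid\mathcal G_i\big)=\eps(X_{im})\varphi(dy).
\]
So if $I_i$ is marked, the process starts afresh from $\varphi$ at time $(i+1)m$, independently of $\mathcal G_i$. Let $T_0<T_1<\dots$ be these times, and let $\tau$ have the distribution of $T_0$ when $X_0\sim\varphi$.

\begin{lemma}\label{lem:cycle}
We have $\PP_\pi(T_0<\infty)=1$, $\bar\tau:=\E\tau=m/\E_\pi(\eps)$ and $V_\tau(t)=o(V(t))$.
\end{lemma}

\begin{proof}
Let $u(k)=\PP_\pi(T_0>km)$, the probability that $k$ consecutive blocks are unmarked. Among $3k$ blocks keep only the first $k$ and the last $k$. Conditioning on $\mathcal G_k$ gives
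\[
 u(3k)\le u(k)^2+\beta(km)\le u(k)^2+\beta(k).
\]
Since $u(1)<1$, it follows that $u(k)\to0$. Moreover,
\[
 \sum_{k=0}^nu(k)\le3\sum_{k=0}^nu(3k)\le3\sum_{k=0}^nu(k)^2+3\sum_{k=0}^n\beta(k).
\]
Eventually $u(k)\le1/6$, so $\sum_{k=0}^nu(k)\le C+6\sum_{k=0}^n\beta(k)=o(V(n))$.

By stationarity, $u(k)-u(k+1)$ is the probability that $I_0$ is marked and $I_1,\dots,I_k$ are not. It equals $\E_\pi(\eps)\PP(\tau>km)$. Hence $u(k)=\E_\pi(\eps)\,\E(\tau/m-k)_+$. The case $k=0$ gives $\bar\tau$. The inequality $\sum_{k=0}^n(x-k)_+\ge\frac12x\min\{x,n\}$ gives the assertion on $V_\tau$.
\end{proof}

With $T_{-1}=0$ define, for $l\ge0$,
\[
 \tau_l=T_l-T_{l-1},\qquad
 F_l=\sum_{T_{l-1}\le j<T_l-m}f(X_j),\qquad
 B_l=\sum_{T_l-m\le j<T_l}f(X_j).
\]
The pairs $(\tau_l,F_l)$, $l\ge1$, are i.i.d.\ and independent of $(T_0,F_0)$. The $B_l$, $l\ge1$, have a common distribution. Those with even index are independent, and so are those with odd index. The exponential factor in the marking probability yields
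\begin{equation}\label{eq:B}
 \E e^{B_1}\le\sum_{i\ge0}\PP(\tau>im)<\infty,\qquad \E(e^{B_0};\,T_0\le a)\le a .
\end{equation}
We also have Kac's formula
\begin{equation}\label{eq:kac}
 \E\sum_{T_0\le j<T_1}g(X_j)=\bar\tau\,\E_\pi(g),\qquad g\in L_1 .
\end{equation}
To see it, decompose the stationary expectation of $\sum_{j\in I_k}g(X_j)$ according to the last marked block before $I_k$, and let $k\to\infty$. In particular $\E(F_1+B_1)=\bar\tau$, so
\[
 M_k=\sum_{l=1}^k(F_l+\E B_1-\tau_l)
\]
is a centered random walk.

\begin{lemma}\label{lem:compare}
For $k=\lfloor n/\bar\tau\rfloor$ we have $\E|M_k|\ge(1-o(1))\,s_n$.
\end{lemma}

\begin{proof}
Let $(F_j',B_j')$ be independent copies of $(F_1,B_1)$. Let $J_j$ be Bernoulli variables with mean $1/\bar\tau$, independent of each other and of everything else. A convex Lipschitz function $\psi$ with $\psi(0)=0$ is superadditive on $[0,\infty)$. Thus $f\ge0$ and \eqref{eq:kac} give
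\[
 \E\psi\big(J_1(F_1'+B_1')\big)=\bar\tau^{-1}\,\E\psi(F_1+B_1)\ge\E_\pi(\psi\circ f).
\]
The inequality between the outer terms persists if a constant is added to $\psi$. Replacing the summands of $W_n'$ one at a time, we obtain
\[
 s_n\le\E\Big|\sum_{j=1}^nJ_j(F_j'-\E F_1)+\sum_{j=1}^nJ_j(B_j'-\E B_1)+\sum_{j=1}^n(\bar\tau J_j-1)\Big| .
\]
By \eqref{eq:B} the last two sums are $O(\sqrt n)$ in $L_2$. The first is distributed as $\sum_{l=1}^J(F_l-\E F_1)$, where $J=\sum_{j\le n}J_j$ and $\E|J-k|=O(\sqrt n)$. Consequently
\[
 s_n\le\E\Big|\sum_{l=1}^k(F_l-\E F_1)\Big|+O(\sqrt n)\le\E|M_k|+s_n(\tau)+O(\sqrt n).
\]
The last two terms are $o(s_n)$ by Lemmas~\ref{lem:iid} and~\ref{lem:cycle}.
\end{proof}

It remains to pass from $k$ cycles to $n$ steps. Let $U_l=\tau_1+\dots+\tau_l$ and $N=\min\{l:U_l\ge n\}\le n$. Because $f\ge0$,
\begin{equation}\label{eq:upper}
 \sum_{j=0}^{n-1}f(X_j)-n\le F_0+B_0+M_N+\sum_{l=1}^N(B_l-\E B_1)+(U_N-n).
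\end{equation}
The sum of the $B_l-\E B_1$ is $O(\sqrt n)$ in $L_1$, by Doob's inequality for even and odd indices separately. Decomposing according to the value of $U_{N-1}$ gives
\[
 \E(U_N-n)\le\sum_{i=1}^n\E(\tau-i)_+\le V_\tau(n)=o(s_n).
\]
The increments of $M$ are at least $-\tau_l$, so $M_{\min\{N,k\}}\le M_k+(U_k-n)_+$. Also $\E(U_k-n)_+\le s_n(\tau)$, because $k\bar\tau\le n$. Write $x_-=\max\{-x,0\}$. Optional stopping for the submartingale $(M_l)_-$ and Lemma~\ref{lem:compare} yield
\[
 \E(M_N)_-\ge\E(M_{\min\{N,k\}})_-\ge\tfrac12\E|M_k|-s_n(\tau)\ge\big(\tfrac12-o(1)\big)s_n .
\]
The event $A_a=\{T_0\le a,\ F_0\le a\}$ is independent of $M_N$. Using \eqref{eq:upper} on this event, together with \eqref{eq:B}, we get
\[
 \E\Big(n-\sum_{j=0}^{n-1}f(X_j)\Big)_+\ge\tfrac12\,\PP(A_a)\,s_n-2a-o(s_n).
\]
The term $o(s_n)$ involves only the cycles $l\ge1$, so it does not depend on the initial distribution. We apply the bound to the initial distribution $\nu P^{n_0+1}$. For every $R>0$ it satisfies
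\[
 \PP(A_a^c)\le R\,\PP_\pi(A_a^c)+\E_\pi\big(\tfrac{d\nu}{d\pi}-R\big)_+ ,
\]
uniformly in $n_0$. Letting first $n$, then $a$ and then $R$ tend to infinity proves \eqref{eq:onesided}.

\subsection{Proof of Theorem~\ref{thm:sharp}}

We begin with (a). Let $\pi_+=\pi(\cdot\mid f>1)$ and $\pi_-=\pi(\cdot\mid f\le1)$. Define a chain $(X_j,Z_j)$ on $G\times(-1,\infty)$ as follows. Draw $X_j$ from $\pi_+$ if $Z_{j-1}\le0$ and from $\pi_-$ otherwise, and put
\[
 Z_j=Z_{j-1}+f(X_j)-1 .
\]
Steering samples by their running error is the idea of herding \cite{We09}. The chain $(Z_j)$ is an oscillating random walk \cite{Ke74}. Its invariant measure is known \cite{Vo22,Vy24}, and we verify it directly.

Let $A_+$ and $A_-$ be independent and distributed as $f-1$ under $\pi_+$ and as $1-f$ under $\pi_-$, respectively. Both have positive means, and $A_-\in[0,1]$. Consider the unnormalized density $\PP(-A_-<z\le A_+)$. One step maps its part on $z>0$ to $\PP(-A_-<z\le A_+-A_-)$, and its part on $z\le0$ to $\PP(A_+-A_-<z\le A_+)$. So it is invariant. Under its normalization,
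\[
 \PP(Z_0\le0)=\frac{\E A_-}{\E A_++\E A_-}=\pi(f>1),
\]
because $\pi(f>1)\,\E A_+=\pi(f\le1)\,\E A_-$. Thus the stationary pair has first marginal $\pi$. Furthermore,
\begin{equation}\label{eq:Z}
 \E\min\{(Z_0)_+,n\}\le C\,\E(A_+\min\{A_+,n\})\le CV(n).
\end{equation}
Since $W_n=Z_n-Z_0\ge-\min\{n,Z_0+1\}$, we obtain $\E|W_n|=2\E(W_n)_-=O(V(n))$.

We turn to the mixing coefficients. Let $\varphi$ be uniform on $(0,2]$. By the density condition there is a constant $\eps\in(0,1)$ such that the transition probability of $(Z_j)$ from any $z\in(-1,0]$ dominates $\eps\varphi$. Let $T$ be the first regeneration time, as in Proposition~\ref{prop:renewal}.

By Wald's identity, the mean time to reach $(-1,0]$ from $z>0$ is at most $(z+1)/\E A_-$. Each visit there leads to a regeneration with probability $\eps$. After a failure, the positive part of the next state has mean at most $\E A_+/(1-\eps)$. Hence $\E_zT\le C(1+z_+)$. Under $\varphi$ the time $T$ therefore has finite mean, and it takes both values $2$ and $3$ with positive probability.

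By Jensen's inequality and \eqref{eq:Z}, the stationary mean of $\min\{T,n+1\}$ is $O(V(n))$. Proposition~\ref{prop:renewal} gives the required bound for $(Z_j)$. The coefficient of the pair at lag $k+1$ is at most that of $(Z_j)$ at lag $k$, which proves (a).

For (b) let $H(w)=\int_0^w\min\{|x|,n\}\,dx$. On any interval of length $t$ the function $H$ increases by at least $\frac14t\min\{t,n\}$. Going from $W_{k-1}$ down to $W_{k-1}-1$ and then up to $W_k$, we find
\[
 H(W_k)-H(W_{k-1})\ge\tfrac14f(X_k)\min\{f(X_k),n\}-|W_{k-1}|-1 .
\]
Sum over $k\le n$, take expectations and use $H(w)\le n|w|$. This gives
\[
 \max_{k\le n}\E|W_k|\ge V(n)/8-1/2 .
\]
As $V$ is unbounded, the maximizing indices $k_n\le n$ tend to infinity. They satisfy $k_n e_{k_n}(f)\ge V(k_n)/8-1/2$, and (b) follows.

\subsection{Proof of Theorem~\ref{thm:rev}}

Put
\[
 \kappa=(p-1)/\sigma\ge1,\qquad t_n=n^{1/(p-1+\kappa)},\qquad a_n=\big(n\,t_n^{2-p}\big)^{1/2}.
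\]
Then $n^{1-\rho}=\max\{n^{2-p},a_n\}$, and $t_n^p\le n$ gives
\begin{equation}\label{eq:scales}
 t_n\le a_n,\qquad a_n/n\le t_n^{1-p}=n^{-\sigma/(1+\sigma)} .
\end{equation}
Superadditivity of $x\mapsto(x-n)_+$ shows that
\[
 \E|W_n|=2\E(W_n)_+\ge2n\,\E_\pi(f-n)_+\ge c\,n^{2-p}.
\]
For the lower bound it remains to prove $\E|W_n|\ge c\,a_n$ for large $n$. We use the symmetric sums
\[
 L_k=\eta_1+\dots+\eta_k,\qquad \eta_j=\tfrac12\big(f(X_{j-1})+f(X_j)\big)-1,\qquad \ell_k=\E|L_k| .
\]
They satisfy $\E|W_n|\ge\ell_n-1$.

\begin{lemma}\label{lem:three}
For a stationary reversible chain, $\max_{k\le n}\ell_k\le3\ell_n$.
\end{lemma}

\begin{proof}
Run three conditionally independent trajectories from $X_0\sim\pi$, with sums $L,L',L''$. By reversibility any two of them, one read backwards, form a stationary trajectory. The identity
\[
 2L_k=(L_k+L_k')+(L_k+L_{n-k}'')-(L_k'+L_{n-k}'')
\]
therefore gives $2\ell_k\le\ell_{2k}+2\ell_n$. By subadditivity, $\ell_{2k}\le\max_{j\le n}\ell_j+\ell_n$. Now maximize over $k\le n$.
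\end{proof}

\begin{lemma}\label{lem:revlower}
For a stationary reversible chain with $\beta(k)=O(k^{-\sigma})$ we have $\ell_n\ge c\,a_n$ for large $n$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$, let $n$ be large depending on $\delta$, and suppose that $24\,\ell_n\le\delta a_n$. We derive a contradiction for small $\delta$. All constants are independent of $n$ and $\delta$. Put
\[
 \theta=\frac1{\delta a_n},\qquad v(x)=\frac1n\sum_{k=0}^{n-1}\E_xe^{i\theta L_k},\qquad v_j=v(X_j),\qquad \eta=\eta_1 .
\]

\emph{Step 1: large values of $\eta$ are rare where $|v|$ is large.} Let
\[
 \Delta=v_0-e^{i\theta\eta}v_1,\qquad \Delta'=v_1-e^{i\theta\eta}v_0 .
\]
Telescoping, stationarity and $|v|\le1$ give
\begin{equation}\label{eq:Delta}
 |\E(\Delta\mid X_0)|\le2/n,\qquad \E|\Delta|^2=2\,\mathrm{Re}\,\E(\bar v_0\Delta)\le4/n .
\end{equation}
By reversibility $\Delta'$ has the distribution of $\Delta$. From the identities
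\[
 (1-e^{2i\theta\eta})v_0=\Delta+e^{i\theta\eta}\Delta',\qquad (1+e^{i\theta\eta})(v_0-v_1)=\Delta-\Delta'
\]
we obtain
\begin{equation}\label{eq:sin}
 \E\big(|v_0|^2\sin^2\theta\eta\big)\le4/n,\qquad \E\big(|v_0-v_1|^2;\,|\theta\eta|\le1\big)\le16/n .
\end{equation}

\emph{Step 2: $|v|$ is large outside a small set.} By \eqref{eq:Delta}, $g=|v|$ satisfies $g\le Pg+2/n$. Since $g$ and $Pg$ have the same mean, $\|g-Pg\|_1\le4/n$. Hence $\|g-\E_\pi(g)\|_1\le4k/n+\beta(k)$ for every $k$. Lemma~\ref{lem:three} gives $\E_\pi(g)\ge1-3\theta\ell_n\ge7/8$. With $k=\lceil n^{1/(1+\sigma)}\rceil$ we conclude that
\begin{equation}\label{eq:bad}
 \pi(|v|<3/4)\le C\,t_n^{1-p}.
\end{equation}

\emph{Step 3: the small set carries little of the mean of $\eta_+$.} Choose a smooth function $\chi_0$ with values in $[0,1]$ which vanishes on $[0,1/2]$ and equals one on $[3/4,\infty)$. Let $\chi(z)=\chi_0(|z|)z/|z|$ with $\chi(0)=0$, and let $u_j=\chi(v_j)$. Then $e^{i\theta\eta}u_1=\chi(v_0-\Delta)$. A second order Taylor expansion of $\chi$ as a map on $\R^2$, combined with \eqref{eq:Delta}, shows that
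\[
 \E(\bar u_0e^{i\theta\eta}u_1)=\E|u_0|^2+O(1/n).
\]
We take imaginary parts. Exchanging $X_0$ and $X_1$ shows that the term $\cos(\theta\eta)\,\mathrm{Im}(\bar u_0u_1)$ has mean zero. The same symmetry and $2\,\mathrm{Re}(\bar u_0u_1)=|u_0|^2+|u_1|^2-|u_0-u_1|^2$ then give
\[
 \big|\E(|u_0|^2\sin\theta\eta)\big|\le C/n+\E|u_0-u_1|^2\le C(1/n+\theta^p).
\]
The last step uses \eqref{eq:sin} and $\PP(|\eta|>t)\le Ct^{-p}$. This tail bound also gives $\E|\theta\eta-\sin\theta\eta|\le C\theta^p$. As $\E\eta=0$, it follows that
\[
 \big|\E\big(\eta\,(1-|u_0|^2)\big)\big|\le C\Big(\frac1{n\theta}+\theta^{p-1}\Big)\le C(\delta t_n)^{1-p},
\]
where we used \eqref{eq:scales}. Now $\eta+1\ge0$ and \eqref{eq:bad} imply
\[
 \E(\eta_+;\,|v_0|\le1/2)\le\E\big((\eta+1)(1-|u_0|^2)\big)\le C(\delta t_n)^{1-p}.
\]

\emph{Step 4: the contradiction.} We also have $\E(\eta;\,\eta>1/\theta)\le C(\delta t_n)^{1-p}$. On the other hand, $\eta\ge f(X_0)/2-1$ gives $\E(\eta;\,\eta>t)\ge c\,t^{1-p}$ for large $t$. So for $t=c_0\delta t_n$ with a small constant $c_0$,
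\[
 \E\big(\eta;\ t<\eta\le1/\theta,\ |v_0|>1/2\big)\ge(\delta t_n)^{1-p}.
\]
On this event $|v_0|^2\sin^2\theta\eta\ge\theta^2t\eta/16$. Therefore \eqref{eq:sin} gives
\[
 4/n\ge c\,\theta^2(\delta t_n)^{2-p}=c\,\delta^{-p}/n ,
\]
which is false for small $\delta$.
\end{proof}

This proves the lower bound. For the example we write $\pi$ as a mixture of distributions under which $f$ has mean one, similarly to \cite{WW15}, and we move slowly between the components. Let $\pi_-=\pi(\cdot\mid f\le1)$ and $b=1-\E_{\pi_-}(f)\in(0,1]$. For $y$ with $f(y)>1$ put
\[
 \pi_y=\frac{b\,\delta_y+(f(y)-1)\,\pi_-}{b+f(y)-1},\qquad
 \omega(dy)=\frac{b+f(y)-1}{b}\,1_{\{f(y)>1\}}\,\pi(dy).
\]
Since $\E_\pi(f-1)_+=b\,\pi(f\le1)$, we have $\int\pi_y\,\omega(dy)=\pi$. Thus $\omega$ is a probability measure, and $\omega(f>t)\le Ct^{1-p}$. Under $\pi_y$ the function $f-1$ has mean zero, variance at most $f(y)$ and absolute mean at most $2$.

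Let $\eps(y)=f(y)^{-\kappa}$, and let $\varphi$ be the probability measure proportional to $\eps(y)\omega(dy)$. Let $(Y_j)$ have the kernel $(1-\eps(y))\delta_y+\eps(y)\varphi$, which is reversible with respect to $\omega$. Given $(Y_j)$, draw $X_j\sim\pi_{Y_j}$ independently. Then $(X_j,Y_j)$ is a reversible extended chain, and at positive lags it has the mixing coefficients of $(Y_j)$.

Given $Y_0=y$, the first regeneration time is geometric with mean $1/\eps(y)$, which is integrable under $\varphi$. Proposition~\ref{prop:renewal} and Jensen's inequality give
\[
 n\beta(n)\le C\int\min\{f^\kappa,n+1\}\,d\omega\le Cn^{1-\sigma}.
\]

Given $(Y_j)$, the summands of $W_n$ are independent and centered. We split them into three groups and bound the contribution of each to $\E|W_n|$. The summands with $f(Y_j)\le t_n$ contribute at most
\[
 \Big(n\int_{\{f\le t_n\}}f\,d\omega\Big)^{1/2}\le Ca_n .
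\]
The remaining summands before the first regeneration contribute at most
\[
 \int\min\{2n,\sqrt{nf}\}\,d\omega\le C\big(n^{2-p}+\sqrt n\log n\big)\le C(n^{2-p}+a_n).
\]
All others belong to cycles which start at one of the times $1,\dots,n$ in a state $y$ with $f(y)>t_n$. At each time a cycle starts in $dy$ with probability $\eps(y)\omega(dy)$. Its mean length is $1/\eps(y)$, so it contributes at most $(f(y)/\eps(y))^{1/2}$. The total is at most
\[
 n\int_{\{f>t_n\}}f^{(1-\kappa)/2}\,d\omega\le Cn\,t_n^{(3-\kappa)/2-p}=Ca_n .
\]
Altogether $\E|W_n|\le Cn^{1-\rho}$, which completes the proof of Theorem~\ref{thm:rev}.

\appendix
\section{Two facts on regeneration}

The first fact is the minorization theorem for irreducible kernels, see \cite[Theorem~2.1]{Nu84}.

\begin{proposition}\label{prop:small}
Let $Q$ be a sub-Markov kernel and $\pi$ a probability measure on a countably generated measurable space. Assume that $\pi Q\ll\pi$, and that $\sum_{k\ge1}Q^k(x,A)>0$ for all $x$ and all $A$ with $\pi(A)>0$. Then there are an integer $m\ge1$, a measurable function $\eps\ge0$ with $\E_\pi(\eps)>0$, and a probability measure $\varphi$ such that $Q^m(x,\cdot)\ge\eps(x)\varphi$ for all $x$.
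\end{proposition}

For the second fact, let $K$ have the stationary distribution $\pi$ and satisfy $K(x,\cdot)\ge\eps(x)\varphi$. Run the chain so that, with probability $\eps(X_{j-1})$, the state $X_j$ is drawn from $\varphi$. Call such a $j$ a regeneration time, and let $T\ge1$ be the first one. The proof uses the classical coupling of renewal processes, see \cite{Pi74}.

\begin{proposition}\label{prop:renewal}
Assume that, for $X_0\sim\varphi$, the time $T$ has finite mean and its possible values have greatest common divisor one. Then
$\sum_{k=0}^n\beta(k)\le C\,\E_\pi\min\{T,n+1\}$.
\end{proposition}

\begin{proof}
Start two independent copies from $\varphi$, at the times $0$ and $-1$. The times elapsed since their last regenerations form independent, irreducible, aperiodic and positive recurrent chains on a countable set. Their product is irreducible and positive recurrent. So the first simultaneous regeneration has finite mean, and coupling at that time gives
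\[
 C_0=\sum_{k\ge0}\|\varphi P^k-\varphi P^{k+1}\|_\tv<\infty .
\]
Conditioning on $T$ shows that
\[
 \|K^k(x,\cdot)-\varphi P^k\|_\tv\le\PP_x(T>k)+\sum_{j=1}^k\PP_x(T=j)\,\|\varphi P^{k-j}-\varphi P^k\|_\tv .
\]
The sum of the right-hand side over $k\le n$ is at most $(1+C_0)\,\E_x\min\{T,n+1\}$. Finally, stationarity of $\pi$ gives $\beta(k)\le2\int\|K^k(x,\cdot)-\varphi P^k\|_\tv\,d\pi(x)$.
\end{proof}

\end{document}
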